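# A Tight Lower Bound for Sliding Window Pareto Optimization with Uniform Fallback

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding window selection was introduced to remove the population size from the runtime of Pareto optimization. The resulting algorithm, SW-GSEMO, takes its parents from a cost window that moves with time and falls back on uniform selection when the window is empty. We show that this fallback brings the population size back.

Consider monotone submodular maximization over $n$ elements under a cardinality bound $r$, where $r$ is sufficiently large and at most $n^{1-\delta}$ for a constant $\delta>0$. For every constant $\rho\in(0,1-1/e)$, we prove that $\Theta(nr)$ evaluations are necessary and sufficient for SW-GSEMO to guarantee expected ratio $\rho$. In this range, the $O(nr\log n)$ budget of Neumann and Witt can therefore be lowered by at most a logarithmic factor, and the algorithm has no asymptotic worst-case advantage over GSEMO. If the fallback may favor an individual by a factor $b\le r^{1-\delta}$, the tight bound becomes $\Theta(nr/b)$. For general costs, we give a linear instance on which the uniform fallback leads to exponential runtime, although the bound claimed for it is $O(n^2\log n)$.

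## 1 Introduction

Maximizing a monotone submodular function under a budget is a basic model for selection problems with diminishing returns. Under a cardinality bound $r$, the greedy algorithm achieves ratio $1-1/e$ with $O(nr)$ evaluations [1]. Pareto optimization treats the cost as a second objective and evolves a population of trade-offs. Its standard algorithm, GSEMO, matches the guarantees of greedy methods under cardinality and general cost constraints [2, 3].

GSEMO selects parents uniformly, so its runtime bounds contain the population size. Neumann and Witt [4] proposed to select from a narrow cost window that moves from $0$ to the constraint bound during the run. For this algorithm, SW-GSEMO, they state a budget of $O(nr\log n)$ for a $(1-1/e)$-approximation, and they report large experimental gains. Later work treats stochastic constraints [5, 6, 7].

There are good reasons to expect that the window can be moved much faster. It holds at most two individuals. Moreover, stochastic greedy [8] shows that examining $O(n/r)$ random elements per cost value suffices for any constant ratio below $1-1/e$ in expectation. Crawford [9] obtained such ratios with $O(n)$ evaluations by a biased Pareto optimization algorithm, and with $O(nr)$ evaluations by an unbiased one. This suggests that SW-GSEMO should need about $n$ evaluations. We are not aware of a published superlinear lower bound for it on this problem.

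### 1.1 Our contribution

We show that this expectation is wrong by a factor of $r$. Let $r\le n^{1-\delta}$ and $r\to\infty$. For every budget $o(nr)$, we construct a monotone submodular function on which SW-GSEMO achieves only ratio $o(1)$, with probability $1-o(1)$ (Theorem 1). A budget of $O(nr)$ gives any constant expected ratio below $1-1/e$, both for SW-GSEMO and for GSEMO (Theorem 2).

The lower bound exploits the fact that an improvement can remove the best individual from the window. In our function, elements that were valuable suddenly become redundant. Deleting them gives an equally good but cheaper solution, which displaces its parent and lies below the window. The algorithm then selects uniformly from a large population, and the window moves away faster than the population can follow.

The bound holds for a whole class of fallback rules. If no individual is favored by more than a factor $b\le r^{1-\delta}$ over uniform selection, then $\Omega(nr/b)$ evaluations are needed, and a suitable rule attains this order. At the other extreme, Yan, Neumann and Neumann [5] fall back on the best individual below the window. Their rule escapes our lower bound and needs only $O(n)$ evaluations for the same ratios. The worst-case order of the runtime is thus decided by what happens when the window is empty.

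We complement this with two short examples for general costs (Theorem 3). One of them shows that Theorem 2 of [4] is false as stated. Throughout, SW-GSEMO means the algorithm of the May 2023 version of [4]. We have not checked which fallback rule the extended version [7] uses.

Since $O(n)$ evaluations suffice for other algorithms, our main result cannot follow from an oracle lower bound. We have to track the population and keep it provably large, as in lower bounds for GSEMO on benchmark functions [10]. The upper bound adapts the sampling argument of [8, 9].

Sections 2 and 3 define the problem and the algorithm. Section 4 proves the lower bound. Section 5 gives the matching upper bound and treats general costs, and Section 6 concludes.

## 2 Preliminaries

We identify bit strings of length $n$ with subsets of $[n]=\{1,\dots,n\}$.

**Definition 1.** The *marginal gain* of an element $i\notin x$ under $f\colon 2^{[n]}\to\mathbb R_{\ge0}$ is $f(x\cup\{i\})-f(x)$. The function is *monotone* if all marginal gains are nonnegative. It is *submodular* if the marginal gain of each element is nonincreasing in $x$.

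**Definition 2.** Given a monotone submodular $f$, a cost function $c$ and a bound $B$, the problem is to maximize $f(x)$ subject to $c(x)\le B$. The optimal value is $\mathrm{OPT}$, and the *ratio* of a run is the best feasible value it finds divided by $\mathrm{OPT}$.

Except in Section 5.1, the constraint is *uniform*: $c(x)=|x|$ and $B=r$.

A solution $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ and $c(x)\le c(y)$. The domination is *strict* if one of the inequalities is strict.

## 3 Sliding Window GSEMO and Its Fallback Rule

SW-GSEMO starts with $P=\{\emptyset\}$ and performs the following step for $t=1,\dots,t_{\max}$.

1. Let $\hat c=tB/t_{\max}$. The *window* is $\{x\in P:\lfloor\hat c\rfloor\le c(x)\le\lceil\hat c\rceil\}$.
2. If the window is nonempty, choose a parent uniformly from it (a *window step*). Otherwise choose a parent from $P$ by the fallback rule (a *fallback step*).
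3. Create $y$ by flipping each bit of the parent independently with probability $1/n$.
4. If $y$ is feasible and no member of $P$ strictly dominates it, delete all members that $y$ weakly dominates and insert $y$.

Discarding infeasible offspring is equivalent to giving them value $-\infty$, as in [4]. GSEMO is the same algorithm with the parent always chosen uniformly from $P$.

**Definition 3.** A fallback rule, which may depend on the whole history, has *bias* $b\ge1$ if it chooses each individual with probability at most $b/|P|$.

The rule of [4] is uniform and has bias $1$. It is meant whenever no other rule is named.

Under a uniform constraint, $P$ contains at most one individual of each size and of each value, and larger individuals are better. Let $F(i)$ be the best value in $P$ among sizes at most $i$. It is nondecreasing in $i$ and in time.

Let $T=t_{\max}/r$. *Phase* $j\in\{0,\dots,r-1\}$ consists of the steps with $j<\hat c\le j+1$, of which there are between $\lfloor T\rfloor$ and $T+1$. We always write $j$ for the current phase. A window step selects a parent of size $j$ or $j+1$, and it selects the best individual of size at most $j+1$ with probability at least $1/2$.

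A mutation flips a given bit and no other with probability at least $1/(en)$.

## 4 A Lower Runtime Bound for SW-GSEMO

Theorem 1 of [4] uses $t_{\max}=4ern\ln n$. Its proof treats a solution of size $j$, once found, as available throughout phase $j$. Our construction provokes the event that this solution is displaced by a smaller one.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $C,\gamma>0$ with the following property. Let $1\le r\le n^{1-\delta}$, $1\le b\le r^{1-\delta}$ and $t_{\max}\ge1$, and put*
$$\eta=\frac{b\,t_{\max}}{nr}+\frac1r .$$
*There is a monotone submodular function on which SW-GSEMO, with a uniform constraint of size $r$ and any fallback rule of bias $b$, has ratio at most $C\eta^\gamma$ with probability at least $1-C\eta^\gamma$.*

The proof divides a run into three stages. The algorithm first builds a large population that it can never lose. This population then drops below the window, and finally it stays there.

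### 4.1 The Hard Function

Fix the constants
$$K=\lceil6/\delta\rceil,\quad D=2K+1,\quad M=2K+2,\quad \beta=3K+1,\quad \Gamma=\beta M,\quad \kappa=20K+7,$$
and let
$$\varepsilon=\max\Bigl\{\frac{b\,t_{\max}}{nr},\ r^{-\delta/2}\Bigr\}^{1/\kappa}.$$
In this section, asymptotic notation hides constants that depend only on $\delta$.

We show that the ratio is $O(\varepsilon)$ with probability $1-O(\varepsilon)$. This proves the theorem with $\gamma=\delta/(2\kappa)$, since $\varepsilon\le\eta^\gamma$ for $\eta\le1$ and the theorem is trivial for $\eta>1$. By increasing $C$, we may assume that $\varepsilon$ is below a sufficiently small constant. Then $r$ is large, because $r^{\delta/2}\ge\varepsilon^{-\kappa}$.

Choose disjoint sets $A,G\subseteq[n]$ with $|A|=\lceil r/\varepsilon^3\rceil$ and $|G|=r$. Put
$$R=\lceil\varepsilon r\rceil,\quad L=\lceil\varepsilon^{-10K-1}\rceil,\quad N=(L+1)M,\quad \sigma=|A|+2r,\quad q=\frac{b\sigma}{Rn}.$$
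These parameters satisfy
$$\sigma\le\frac{4r}{\varepsilon^3},\qquad \frac\sigma n\le n^{-\delta/2}\le\varepsilon^\kappa,\qquad DL\le N\le\frac R2\le\frac r4,\qquad qT\le4\varepsilon^{20K+3}.\tag{1}$$
The second bound uses $r/n\le n^{-\delta}$ and $n^{\delta/2}\ge\varepsilon^{-\kappa}\ge4\varepsilon^{-3}$. It also shows that $A$ and $G$ fit into $[n]$. The third uses $R\ge\varepsilon^{1-2\kappa}$, and the last uses $qT=(\sigma/R)\cdot b\,t_{\max}/(nr)$.

For a solution $x$, let $a=a(x)=|x\cap A|$ and $g=g(x)=|x\cap G|$. Define
$$w_i(g)=\min\bigl\{M,\ \max\{0,\ M\lceil i/D\rceil-g\}\bigr\},\qquad S(a,g)=\sum_{i=1}^{R-a}w_i(g),$$
where the sum is empty for $a\ge R$. The function is
$$f(x)=\Gamma R+v(x),\qquad v(x)=g-\beta S(a,g).$$
For the rest of Section 4, values, including $F(i)$, refer to the shifted function $v$.

Let $\varphi(g)=R-D\lfloor g/M\rfloor$. We call $x$ *saturated* if $a\ge\varphi(g)$. Whenever $g$ reaches a multiple of $M$, the threshold $\varphi$ drops by $D$, so $D$ elements of $A$ become redundant at once. A *base solution* is a subset of $A$ of size at most $R$.

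**Lemma 1.**

(a) *The function $f$ is integer-valued, monotone and submodular, with $f(\emptyset)=0$ and $\mathrm{OPT}\ge r$. Marginal gains are at most $\Gamma$ on $A$, less than $\Gamma$ on $G$, and zero elsewhere.*

(b) *If $x$ is saturated, then $v(x)=g$. Otherwise $v(x)\le g-\beta$.*

(c) *Every $x$ with $a+g\le R$ is weakly dominated by the base solutions of size $a+g$, and strictly unless it is one of them. A base solution is weakly dominated only by base solutions of its own size. Those of size $R$ have value $0$.*

*Proof.* The marginal gain of an element of $A$ is $\beta w_{R-a}(g)\in[0,\Gamma]$ for $a<R$, and $0$ otherwise. It is nonincreasing in $a$ and $g$, because $w_i(g)$ is nondecreasing in $i$ and nonincreasing in $g$.

The difference $w_i(g)-w_i(g+1)$ is $1$ if $\lceil i/D\rceil=\lfloor g/M\rfloor+1$, and $0$ otherwise. Hence the marginal gain of an element of $G$ is
$$1+\beta\min\{D,\ \max\{0,\ \varphi(g)-a\}\}.$$
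This is nonincreasing in $a$ and $g$, and lies in $[1,1+\beta D]$, where $1+\beta D<\Gamma$. Finally, $S(0,0)=RM$ gives $f(\emptyset)=0$, and so $f(G)\ge r$. This proves (a).

We have $w_i(g)=0$ exactly if $i\le D\lfloor g/M\rfloor$. Thus the nonnegative integer $S(a,g)$ vanishes exactly if $a\ge\varphi(g)$, which gives (b).

By (a), $f(x)\le\Gamma(a+g)\le\Gamma|x|$, and the first inequality is strict if $g>0$. Base solutions have $f(x)=\Gamma|x|$. This gives (c). ∎

### 4.2 Building the Population

Suppose first that $t_{\max}<\varepsilon^2n$. The expected number of flips of bits in $G$ during the whole run is then less than $\varepsilon^2r$. By Markov's inequality, with probability at least $1-\varepsilon$ all solutions have $g\le\varepsilon r$, and hence $f\le\Gamma R+\varepsilon r=O(\varepsilon)\mathrm{OPT}$.

From now on, let $t_{\max}\ge\varepsilon^2n$. Then
$$T\ \ge\ \frac{T|A|}{n}\ \ge\ \frac{t_{\max}}{n\varepsilon^3}\ \ge\ r^{\delta/(2\kappa)}.\tag{2}$$
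To see the last inequality, consider the maximum defining $\varepsilon$. If it equals $r^{-\delta/2}$, use $t_{\max}\ge\varepsilon^2n$. Otherwise $t_{\max}/n\ge r^{1-\delta/2}/b\ge r^{\delta/2}$.

Given a parent $x$, call the bits in $A\cup G\cup x$ *active*. There are at most $\sigma$ of them. A step that flips no active bit leaves $P$ unchanged, because its offspring is the parent or is strictly dominated by it. By (1), the probability that some step of the run flips more than $K$ active bits is at most
$$t_{\max}(\sigma/n)^{K+1}\le n^2\cdot n^{-3}\le\varepsilon.\tag{3}$$

*Stage 1* consists of phases $0,\dots,R-1$.

**Lemma 2.** *With probability $1-O(\varepsilon)$, the following hold. In stage 1, all parents have size at most $R$ and no step flips more than $K$ active bits. At its end, $P$ contains base solutions of all sizes $0,\dots,R$, and every other individual is saturated, has size greater than $R$, and has value in $[1,K]$.*

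*Proof.* By Lemma 1(c), once a base solution of some size has been found, $P$ always contains one of that size. A base solution of size less than $R$ that lies in the window is selected and extended by one element of $A$ with probability at least $|A|/(4en)$.

We ask for size $1$ in the first half of phase $0$, for size $2$ in its second half, and for size $j+2$ in phase $j=1,\dots,R-2$. Each time, the previous size is in the window throughout. By (2), one of these requests fails with probability at most
$$R\exp\Bigl(-\bigl(\tfrac T2-2\bigr)\tfrac{|A|}{4en}\Bigr)\le r\exp\bigl(-\Omega(r^{\delta/(2\kappa)})\bigr)\le\varepsilon .$$

Assume that none fails and that the event in (3) does not occur. Then parents in phase $0$ have size at most $1$, and all later parents in stage 1 are base solutions.

By Lemma 1(c), any other individual present at the end has size greater than $R$, positive value, and $a+g>R$. As $R>K+1$, it was not created in phase $0$. So its parent was a base solution and it has $g\le K<\beta$. By Lemma 1(b), it is saturated and has value at most $K$. ∎

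In the following we assume that stage 1 ends in this way. In particular, $|P|>R$ from now on, and a fallback step selects each individual with probability at most $b/R$.

### 4.3 Losing the Window

Let $V$ and $m$ be the value and the size of the best individual, which is also the largest one. The population is *detached* if $m<j$ at the beginning of a step.

*Stage 2* starts with phase $R$. It ends when the population is detached, when the run ends, or after a step with one of the following *failures*.

- **(F1)** More than $K$ active bits flip.
- **(F2)** A fallback step flips an active bit of a parent of size greater than $R-K$.
- **(F3)** A window step turns a saturated parent $x$ of size $j+1$ into a saturated offspring $y$ of the same size, with $g(y)>g(x)$ and $\lfloor g(y)/M\rfloor=\lfloor g(x)/M\rfloor$.
- **(F4)** $V$ becomes at least $N$.

A fallback step without failure either flips no active bit or creates an offspring with $a+g\le R$. By Lemma 1(c), it can at most exchange one base solution for another. All other changes in stage 2 are due to window steps.

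We first show that the algorithm cannot discard elements of $A$ before they are redundant.

**Lemma 3.** *Before every step of stage 2, all individuals of size at least $j$ are saturated.*

*Proof.* We also maintain that each individual $u$ of size at least $j+1$ satisfies one of the conditions

(i) $F(|u|-1)\ge v(u)-K$;

(ii) $F(|u|-1)\ge v(u)-2K$ and $(v(u)\bmod M)<K$.

At the start, Lemma 2 gives saturation and (i). Increasing $j$ or $F$ preserves all claims. It remains to consider a window step without failure, with parent $x$ and an accepted offspring $y$ of size at least $j$.

The parent is saturated, and $F(j)\ge v(x)-2K$. The latter is trivial if $|x|=j$ and follows from (i) or (ii) if $|x|=j+1$. If $y$ were not saturated, then
$$v(y)\le g(x)+K-\beta<v(x)-2K\le F(j),$$
and $y$ would have been rejected. So $y$ is saturated, and $v(y)\le v(x)+K$.

Now let $|y|\ge j+1$. If $|y|>|x|$, then $F(|y|-1)\ge v(x)$ and $y$ satisfies (i). Otherwise $|y|=|x|=j+1$ and $v(y)\ge v(x)$. In the case of equality, $y$ inherits the condition of $x$.

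If $v(y)>v(x)$, the absence of (F3) means that the step reaches or crosses a multiple of $M$. Hence $(v(y)\bmod M)<K$ and $(v(x)\bmod M)\ge M-K\ge K$. So $x$ satisfies (i), which implies (ii) for $y$. ∎

**Lemma 4.** *Stage 2 ends with (F1), (F2) or (F3) with probability $O(\varepsilon)$.*

*Proof.* Failure (F1) is covered by (3).

*Failure (F3).* Let $x$ be a saturated parent of size $j+1$ in a window step. Let $U$ be the set of elements of $x$ whose removal does not change its value. It contains $x\setminus(A\cup G)$, and it contains $x\cap A$ if $a(x)>\varphi(g(x))$.

In (F3), the size is preserved and $g$ grows. So either an element outside $A\cup G$ is removed, or $a(y)<a(x)$. In the latter case $a(x)>a(y)\ge\varphi(g(y))=\varphi(g(x))$. Either way, the mutation removes an element of $U$ and adds one of $G$. This has probability at most $|U|r/n^2$.

With probability at least $|U|/(en)$, the mutation instead removes one element of $U$ and does nothing else. This raises $F(j)$, because $F(j)<v(x)$ beforehand. During stage 2, $F(j)$ is a nondecreasing integer in $[0,N)$, so there are at most $N$ such removals. Summing the conditional probabilities over all steps, (F3) has probability at most $(er/n)N$, which is $O(\varepsilon)$ by (1).

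*Failure (F2).* We first bound the length of stage 2. Call a step of the run a *record* if it raises $V$ to a value in $[1,N)$. There are at most $N$ records.

Let $Z$ be the number of inactive bits that a step flips. Given the history, the parent and the active flips, the value of the offspring is fixed. Whether the step is a record then depends on $Z$ only through feasibility, which is an upper bound on $Z$. Hence the conditional expectation of $Z$ in a record is at most $1$. The sum $H$ of $K+Z$ over all records therefore satisfies $\mathbb E[H]\le(K+1)N$.

In stage 2, we have $m=R$ if $V=0$. Otherwise the best individual is no larger than the solution that first attained value $V$. That solution was created in a record and exceeds its parent's size by at most $K+Z$. The parent had size at most $R$ if the record was in stage 1, and at most the then current $m$ if it was in stage 2. By induction, $m\le R+H$ throughout stage 2.

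Each step of stage 2 has $R\le j\le m$, so the stage has at most $(H+1)(T+1)$ steps. Before each of them, at most $N+K$ individuals have size greater than $R-K$. These are $K$ base solutions and individuals with distinct values in $[1,N)$. Thus a step causes (F2) with conditional probability at most $(N+K)q$. In total, (F2) has probability at most
$$(N+K)\,q\,(T+1)\,(\mathbb E[H]+1)=O(N^2qT)=O(\varepsilon)$$
by (1). ∎

The next lemma is the core of the proof. Every multiple of $M$ gives the population a new chance to become detached.

**Lemma 5.** *The probability that stage 2 ends with (F4) and with no other failure is at most $\varepsilon$.*

*Proof.* For $\ell=1,\dots,L$, let *attempt $\ell$* start with the first window step of stage 2 before which $F(j+1)\ge\ell M$.

All earlier window steps of stage 2 had parents of value less than $\ell M$. By Lemma 3, these parents had $g<\ell M$ and $a\ge\varphi(\ell M)+D$. Individuals from stage 1 have value at most $K<M$. Therefore, up to the start of the attempt, $V<\ell M+K$, and every individual of value at least $\ell M$ satisfies
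$$\ell M\le g<\ell M+K,\qquad a\ge\varphi(\ell M)+D-K=\varphi(\ell M)+K+1.\tag{4}$$

In a window step of the attempt, let $y$ be the best individual of size at most $j+1$. It lies in the window, and $v(y)=F(j+1)\ge\ell M$. We *prescribe* that the step selects $y$ and flips exactly one bit, as follows.

- If $|y|=j$ and $v(y)<V$, it adds an element of $G$.
- Otherwise it removes an element of $A$.

The attempt is *spoiled* by the first window step that flips an active bit and is not as prescribed.

Suppose that the attempt has not been spoiled and no failure has occurred. By (4), the first $K+1$ prescribed removals preserve saturation and value. There are three kinds of prescribed steps.

1. An addition raises $F(j+1)$ by one, to at most $V$. As $\ell M\le F(j+1)\le V<\ell M+K$, this happens at most $K-1$ times.
2. A removal with $|y|=j+1$ raises $F(j)$ to a new value in $[\ell M,\ell M+K)$. This happens at most $K$ times.
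3. A removal with $|y|=j$ and $v(y)=V$ creates a solution of size $j-1$ and value $V$. This solution displaces $y$, and the population is detached.

The counts in 1 and 2 remain valid when the phase advances, because $F(j)$ and $F(j+1)$ do not decrease with $j$. Hence $V$ does not change, and stage 2 ends after at most $2K$ prescribed steps.

By (1), we have $a(y)\ge R-DL\ge R/2$ and $r-g(y)\ge r-N\ge R/2$. So a window step is as prescribed with probability at least $R/(4en)$, while it flips an active bit with probability at most $\sigma/n$. Given that it flips an active bit, it is as prescribed with probability at least
$$\frac{R}{4e\sigma}\ge\frac{\varepsilon^4}{16e}\ge\varepsilon^5 .$$
Whatever the history at its start, an attempt is thus spoiled with probability at most $1-\varepsilon^{10K}$.

In the absence of (F1) and (F2), we have $V<\ell M+K<(\ell+1)M$ until attempt $\ell$ has been spoiled. To reach $V\ge N=(L+1)M$, all $L$ attempts must therefore be spoiled one after another. This has probability at most $(1-\varepsilon^{10K})^L\le e^{-1/\varepsilon}\le\varepsilon$. ∎

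### 4.4 Staying Behind the Window

*Stage 3* starts when stage 2 ends with a detached population, and it lasts as long as $m<j$. All its steps are fallback steps.

**Lemma 6.** *With probability $1-O(\varepsilon)$, stage 3 lasts until the end of the run and increases $V$ by at most $\varepsilon r$.*

*Proof.* Let $\Delta$ be the increase of $m$ in one step, with $\Delta=0$ if $m$ does not grow. An accepted offspring that is larger than all individuals is also better than its parent, so it has gained an element of $A\cup G$.

For a parent of size $m-d$ and $h\ge1$, the event $\Delta\ge h$ thus requires a flip in $A\cup G$ and $d+h-1$ further flips. This has probability at most $(\sigma/n)/(d+h-1)!$. There is at most one parent for each $d\ge0$. Hence, conditionally on any history,
$$\mathbb E[2^\Delta-1]=\sum_{h\ge1}2^{h-1}\Pr[\Delta\ge h]\le q\sum_{h\ge1}\sum_{d\ge0}\frac{2^{h-1}}{(d+h-1)!}\le2e^2q .$$

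Suppose that stage 3 starts in phase $j_0$, so that initially $m\le j_0-1$. For it to end in phase $j_0+i-1$, where $i\ge1$, the sum $W$ of the increments $\Delta$ over its first $\lfloor i(T+1)\rfloor$ steps must be at least $i$. Here steps after the end of the stage count as zero.

Let $\mu=2e^2q(T+1)=O(\varepsilon)$. Then $\mathbb E[2^W]\le e^{i\mu}$. Applying Markov's inequality to $2^W-1$ and summing over $i$, the stage ends early with probability at most
$$\sum_{i\ge1}\frac{e^{i\mu}-1}{2^i-1}\le2\mu\sum_{i\ge1}i\Bigl(\frac{e^\mu}2\Bigr)^i=O(\varepsilon).$$

Now consider $V$. Let $X$ be the number of bits of $A\cup G$ flipped in a step, so $\mathbb E[X^2]\le2\sigma/n$. By Lemma 1(a), a parent of value $V-d$ raises $V$ by at most $\max\{0,\Gamma X-d\}$. There is at most one parent for each integer $d\ge0$, so the expected increase per step is at most
$$\frac bR\,\mathbb E\Bigl[\sum_{d\ge0}\max\{0,\Gamma X-d\}\Bigr]\le\frac bR\,\Gamma^2\,\mathbb E[X^2]\le2\Gamma^2q .$$
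Over the whole stage this sums to at most $2\Gamma^2qTr=O(\varepsilon^2r)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Budgets below $\varepsilon^2n$ were treated in Section 4.2. For the others, Lemmas 2, 4 and 5 show that with probability $1-O(\varepsilon)$, the run ends or the population becomes detached while $V<N$. By Lemma 6, the final value of $V$ is at most $N+\varepsilon r$ with probability $1-O(\varepsilon)$. Every feasible solution found then satisfies
$$f(x)\le\Gamma R+N+\varepsilon r=O(\varepsilon r)=O(\varepsilon)\,\mathrm{OPT}.\qquad∎$$

## 5 Tightness and Further Bounds

Crawford [9, Theorem 1] obtains expected ratio $(1-\epsilon)(1-1/e)$ with $O(nr\log(1/\epsilon))$ evaluations for a close relative of GSEMO. The following version of that sampling argument covers all selection rules considered here. It does not require the window to be occupied.

**Theorem 2.** *Consider a monotone submodular function under a uniform constraint of size $r\le n$. Suppose that every step of each phase $j$ selects the best individual of size at most $j+1$ with conditional probability at least $p$. Then the expected ratio is at least*
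$$1-\frac1e-\frac1r-\exp\Bigl(-\frac{p\,r\lfloor t_{\max}/r\rfloor}{en}\Bigr).$$

*Proof.* By monotonicity, there is an optimal solution $x^*$ with exactly $r$ elements. Let $Y_j$ be $\mathrm{OPT}-F(j+1)$ at the start of phase $j$, where values again refer to $f$.

A step of phase $j\le r-2$ is a *hit* if it selects the best individual $x$ of size at most $j+1$ and flips exactly one bit, which belongs to $x^*$. Each step is a hit with probability at least $pr/(en)$. So the phase contains a hit with probability at least $\theta=1-\exp(-pr\lfloor T\rfloor/(en))$.

Given the history before the first hit, its flipped bit $i$ is uniform in $x^*$. Afterwards $F(j+2)\ge f(x\cup\{i\})$, which also holds if $i\in x$. Monotonicity and submodularity give
$$\frac1r\sum_{i\in x^*}f(x\cup\{i\})\ge f(x)+\frac{\mathrm{OPT}-f(x)}r .$$
Since $\mathrm{OPT}-f(x)\le Y_j$, and $Y_{j+1}\le Y_j$ always holds, we get $\mathbb E[Y_{j+1}]\le(1-\theta/r)\,\mathbb E[Y_j]$. Therefore
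$$\frac{\mathbb E[Y_{r-1}]}{\mathrm{OPT}}\le e^{-\theta(1-1/r)}\le\frac1e+(1-\theta)+\frac1r.\qquad∎$$

**Corollary 1.** *Fix $\delta\in(0,1)$ and $\rho\in(0,1-1/e)$, and let $r\le n^{1-\delta}$ be sufficiently large. Consider the least budget that guarantees expected ratio $\rho$ on all monotone submodular functions under a uniform constraint of size $r$.*

(a) *It is $\Theta(nr)$ for SW-GSEMO and $O(nr)$ for GSEMO.*

(b) *It is $\Theta(nr/b)$ for the best fallback rule of bias $b$, if $1\le b\le r^{1-\delta}$.*

(c) *It is $O(n)$ for the fallback rule of [5], which selects the best individual below the window.*

*Proof.* Theorem 1 bounds the expected ratio by $2C\eta^\gamma$, which gives the lower bounds. For the upper bounds, apply Theorem 2 with $p=1/(r+1)$ in (a) and $p=1/2$ in (c).

For (b), let the fallback choose the best individual of size at most $j+1$ with probability $\min\{1,b/|P|\}$, and otherwise one of the other individuals uniformly. This rule has bias $b$ and gives $p\ge b/(2r)$. ∎

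### 5.1 General Cost Constraints

Let $\delta_c$ be the minimum marginal gain of an integer cost function $c$. Theorem 2 of [4] claims that
$$t_{\max}=2en(B/\delta_c)\ln(n+B/\delta_c)$$
suffices for the guarantee of [3] with probability $1-o(1)$. For linear $f$ and $c$ with $\min_i f(\{i\})/c(\{i\})=1$, as below, this guarantee is ratio $\frac12(1-1/e)$.

Both examples hide the optimum in one item that uses the whole budget. Neumann and Rudolph [11] use this familiar obstacle against a single-objective algorithm.

**Theorem 3.** *Let $n\ge10$, and call a run successful if its ratio exceeds $2^{-n}$.*

(a) *There is an instance with linear $f$, linear integer $c$ and $B/\delta_c<n$ on which SW-GSEMO with uniform fallback and any $t_{\max}\le2^{n/2}$ succeeds with probability at most $25(1+\ln t_{\max})/n$.*

(b) *For each integer $2\le B\le n/2$, there is an instance with linear $f$, linear integer $c$ and $\delta_c=1$ on which SW-GSEMO with any fallback rule succeeds with probability $O\bigl(t_{\max}/(nB)+(B\ln n)/n\bigr)$.*

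Part (a) refutes the claim above: its budget is $O(n^2\log n)$, but a constant success probability requires $2^{\Omega(n)}$ evaluations. Part (b) shows that for $\delta_c=1$ and $B=o(n/\log n)$, no fallback rule can lower that budget by more than a logarithmic factor.

*Proof.* In both parts, item $n$ has cost $B$ and value $2^nB$, and every other item has value equal to its cost. Success therefore means creating $\{n\}$. A parent $x\subseteq[n-1]$ does so with probability at most $n^{-|x|-1}$. We consider the run up to the first success.

(a) Give item $i<n$ cost $2^n+2^i$, and let $B=n2^n-2$ be the sum of these costs. Then $B/\delta_c<n$. All subsets of $[n-1]$ are feasible and have distinct costs. None dominates another, so $P$ consists of all subsets of $[n-1]$ created so far. We use
$$\sum_{x\subseteq[n-1]}n^{-|x|-1}\le\frac en.\tag{5}$$

The window center advances by $B/t_{\max}\ge2$ per step, so each solution lies in the window at most once. By (5), window steps contribute at most $e/n$ to the success probability.

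A fallback step with $|P|=s$ succeeds with probability at most $e/(sn)$, again by (5). By the edge-isoperimetric inequality [12], any $s$ vertices of a hypercube span at most $(s/2)\log_2s$ edges. Since $s\le t_{\max}\le2^{n/2}$, the step enlarges $P$ with probability at least
$$\frac{n-1-\log_2s}{en}\ge\frac1{3e}.$$
The expected number of fallback steps with $|P|=s$ is thus at most $3e$. Altogether, the success probability is at most
$$\frac en+\sum_{s=1}^{t_{\max}}\frac{3e^2}{sn}\le\frac{25(1+\ln t_{\max})}n .$$

(b) Give every item $i<n$ cost $1$. If $t_{\max}<100B\ln n$, the claim follows because each step succeeds with probability at most $1/n$.

Otherwise, define phases as before with $B$ in place of $r$. Once a size is represented in $P$, it remains so. An individual of size less than $B$ in the window is selected and extended by one unit item with probability at least $(n-1-B)/(2en)\ge1/(5e)$.

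Ask for sizes $1,\dots,B$ on the schedule used in Lemma 2. Each request has at least $49\ln n$ steps and fails with probability at most $n^{-3}$. As long as none has failed, the window is nonempty, and parents in phase $j$ have size at least $j$. The success probability is therefore at most
$$Bn^{-3}+\Bigl(\frac{t_{\max}}B+1\Bigr)\sum_{j\ge0}n^{-j-1}=O\Bigl(\frac{t_{\max}}{nB}+\frac1n\Bigr).\qquad∎$$

## 6 Conclusions

For sufficiently large $r\le n^{1-\delta}$, SW-GSEMO with uniform fallback needs $\Theta(nr)$ evaluations to guarantee any constant expected ratio in $(0,1-1/e)$. The factor $r$ is the size of the population from which it selects after losing the window. Falling back on the best individual below the window removes this factor.

Several questions remain. Theorem 1 does not cover $r=\Theta(n)$, wider windows, or variants that delete individuals below the window [6]. Its hard function depends on the budget, and we do not obtain the bound for coverage functions, on which the experiments in [4] favor SW-GSEMO. Finally, our results neither use nor refute the guarantee of exactly $1-1/e$ with high probability in Theorem 1 of [4]. They show that, in the range above, such a guarantee requires $\Omega(nr)$ evaluations.
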